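\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Tmax}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\weight}{\mathsf{weight}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\wtg}{\textsc{wtg}}
\newcommand{\wtgs}{\textsc{wtg}s}

\title{Approximating Time-Bounded Weighted Timed Games by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
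The value of a turn-based weighted timed game is the least cost at which one
player can force a goal against the other. In general it can be neither
computed nor approximated. Vialard and Ouaknine recently showed that it can be
approximated in $4$-\textsc{ExpTime} when the executions of the game have
bounded duration.

We give a short proof of their theorem, which also lowers the complexity to
\textsc{ExpTime}. We charge location weights only at multiples of $1/N$. This
reduces the game to a finite one and, for a fixed time-bounded game, changes the
value by $O(1/\sqrt N)$. We also deduce that, in a time-bounded game of finite
value, value iteration reaches precision $\epsilon$ in $O(1/\epsilon^2)$ steps,
with a constant that is singly exponential in the size of the game.
\end{abstract}

\section{Introduction}

The timed automata of Alur and Dill~\cite{AD94} describe real-time systems by
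means of finitely many locations and real-valued clocks. In a weighted timed
game (\wtg), each location belongs to one of two players, $\Min$ and $\Max$.
Taking a transition has an integer cost, and waiting in a location is charged at
an integer rate. $\Min$ wants to reach a goal cheaply, and $\Max$ opposes her.

Comparing the value of such a game with a threshold is decidable for one
clock~\cite{MPR25}. Bouyer, Jaziri and Markey~\cite{BJM15} proved it undecidable
in general, and Guilmant, Ouaknine and Vialard~\cite{GOV25} showed that two
clocks and a bounded time horizon already suffice for this. One may ask instead
for an approximation of the value. This is possible for almost-divergent
games~\cite{BJM15,BMR18}, but Guilmant and Ouaknine~\cite{GO24} showed that no
algorithm works for all \wtgs.

Vialard and Ouaknine~\cite{VO26} then proved that the Approximation problem is
in $4$-\textsc{ExpTime} for time-bounded \wtgs. The difficulty is that a play of
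bounded duration can have any number of steps, so one cannot afford a fixed
error at each step. Their proof establishes Lipschitz continuity of the value,
relaxes strict guards, and moves transition weights out of cycles. It then
unfolds each strongly connected component recursively, making one location of
least weight urgent at a time. This bounds the number of steps that value
iteration needs.

In this paper we replace those stages by a single simulation lemma, and obtain
an \textsc{ExpTime} algorithm for time-bounded \wtgs\ with any number of clocks
and arbitrary integer weights (Theorem~\ref{thm-main}). We keep the moves of the
game as they are and only round the dates used to compute the weight. The
resulting game is solved by the region construction. To compare the two games,
we play them side by side and keep one run ahead of the other by an amount
\emph{proportional to the weight of the current location}. The errors are then
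controlled by a telescoping sum, whatever the number of steps.

Several ingredients come from earlier work. Rounding dates goes back to
Henzinger, Manna and Pnueli~\cite{HMP92}, and regions of granularity $1/N$ are
used to approximate \wtgs\ in~\cite{BJM15,BMR18}. Pairs of runs with a small
time lag appear in~\cite{VO26}. Our choice of the lag and its quadratic
potential are modelled on two techniques for differential games: the control
with a guide of Krasovskii and Subbotin~\cite{KS88}, and the square-root error
estimate of Crandall and Lions~\cite{CL84}. No result from the works cited in
this paragraph is used in our proofs.

\paragraph*{Structure of the article.}
Section~\ref{sec-sampling} bounds the error caused by sampling.
Section~\ref{sec-complexity} derives the algorithm, which completes the proof of
the main theorem. Section~\ref{sec-via} adds a convergence rate for value
iteration on time-bounded games of finite value. Our bound on the number of
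iterations is quadratic in $1/\epsilon$ and singly exponential in the size of
the game. The bound of~\cite{VO26} is triply exponential, and has degree $2^n-1$
in $1/\epsilon$, where $n$ counts the locations of a normalised game.

\section{Definitions}

\subsection{Weighted timed games}

Let $\Xcal$ be a set of $d\geq1$ clocks. A \textbf{valuation} is a map
$\nu:\Xcal\to\mathbb R_{\geq0}$. We write $\nu+\delta$ for the result of adding
$\delta$ to every clock, and $\nu[X:=0]$ for the result of resetting the clocks
in $X$. A \textbf{guard} is a finite conjunction of constraints $x\bowtie n$,
with $x\in\Xcal$, $n\in\mathbb N$ and ${\bowtie}\in\{<,\leq,=,\geq,>\}$.

\begin{definition}
A (turn-based) \textbf{weighted timed game}
$\Gcal=(L_\Min,L_\Max,G,\Xcal,T,w)$ has a finite set of locations
$L=L_\Min\uplus L_\Max$, goal locations $G\subseteq L_\Min$, a finite set $T$ of
transitions, and weights $w:(L\setminus G)\cup T\to\mathbb Z$. A transition
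$\ell\xrightarrow{C,X}\ell'$ has a source $\ell\notin G$, a guard $C$, a set $X$
of clocks to reset, and a target $\ell'$.
\end{definition}

In a \textbf{configuration} $(\ell,\nu)$, the owner of $\ell$ picks a delay
$\delta\geq0$ and a transition $\ell\xrightarrow{C,X}\ell'$ such that
$\nu+\delta$ satisfies $C$. This \textbf{step} leads to
$(\ell',(\nu+\delta)[X:=0])$. A \textbf{run} is a sequence of consecutive steps,
and a \textbf{play} is a maximal run. We fix an initial configuration
$c_0=(\ell_0,\nu_0)$ and assume, as usual, that a step is possible from every
reachable configuration outside $G$.

We describe a run $\rho$ by its \textbf{dates}
$0=\tau_0\leq\tau_1\leq\cdots$: step $i$ waits in $\ell_{i-1}$ until date
$\tau_i$ and then fires $t_i$. If $\rho$ has $k$ steps, it lasts $\tau_k$ time
units and
\[
\weight(\rho)=\sum_{i=1}^k\bigl(w(\ell_{i-1})(\tau_i-\tau_{i-1})+w(t_i)\bigr).
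\]
Infinite plays have weight $+\infty$. A \textbf{strategy} of $\Min$ selects a
step after each finite run that ends in $L_\Min\setminus G$. The \textbf{value}
is
\[
\Val=\inf_{\sigma}\ \sup\{\weight(\rho):\rho\text{ is a play from $c_0$ that
follows }\sigma\},
\]
where $\sigma$ ranges over the strategies of $\Min$. Throughout, we put
\[
\omega=\max\bigl(1,\max\nolimits_{\ell}|w(\ell)|\bigr),\qquad
W=\max\nolimits_{t}|w(t)|.
\]

The game is \textbf{time-bounded} if there is an integer $\Tmax\geq1$, called a
\textbf{time bound}, such that every run from $c_0$ lasts at most $\Tmax$ time
units.\footnote{In~\cite{VO26} the bound is imposed on the plays from all
configurations $(\ell,\mathbf 0)$. This implies our condition for these
configurations and for all those reachable from them. For any other initial
configuration we take the bound to apply to the runs starting there, as the
proofs in~\cite{VO26} also do.}

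\begin{definition}[Approximation problem]
Given $\Gcal$, a rational configuration $c_0$ and a rational $\epsilon>0$, with
all numbers in binary, return $\Val$ if it is infinite, and otherwise a rational
within $\epsilon$ of $\Val$.
\end{definition}

\subsection{Min-cost reachability games}

A \textbf{min-cost reachability game} is the untimed version of the above. It is
played on a finite directed graph with integer weights on edges, and plays that
miss the goal have weight $+\infty$. We allow parallel edges; this is harmless,
as each player can discard all but the best one. A strategy is
\textbf{positional} if it depends only on the current vertex. We use two
classical results, the second only in Section~\ref{sec-via}.

\begin{theorem}[Brihaye, Geeraerts, Haddad and Monmege~\cite{BGHM17}]
\label{thm-mcr}
The values of a min-cost reachability game, finite or infinite, can be computed
in time polynomial in the size of the graph and in the largest absolute value of
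a weight.
\end{theorem}

\begin{theorem}[Ehrenfeucht and Mycielski~\cite{EM79}]
\label{thm-mp}
Consider a game on a finite weighted graph without dead ends. If $\Min$ can
ensure from a vertex $v$ that the limit superior of the average weight is at
most some negative constant, then she has a positional strategy under which
every cycle reachable from $v$ has negative weight.
\end{theorem}

\subsection{Regions}

Two valuations are \textbf{equivalent} if they give each clock the same integer
part, give integer values to the same clocks, and order the fractional parts in
the same way. The classes are called \textbf{regions}. Equivalent valuations
satisfy the same guards, and resetting the same clocks keeps them equivalent.

Suppose that a run has valuation $\nu$ at date $a_0$. Its \textbf{breakpoints}
are $a_0<a_1<a_2<\cdots$, where $a_1,a_2,\dots$ are the later dates at which
some clock would take an integer value if no reset occurred. The following is
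the basic property of regions~\cite{AD94}. It holds because clocks reach
integers in an order that is fixed by their fractional parts.

\begin{fact}
\label{fact-regions}
Let two runs have equivalent valuations at dates $a_0$ and $b_0$, with
breakpoints $(a_j)$ and $(b_j)$. For $j\geq1$, the same clock reaches the same
positive integer at $a_j$ and at $b_j$. Waiting until dates $u$ and $v$,
respectively, gives equivalent valuations whenever, for some $j\geq0$,
\[
(u,v)=(a_j,b_j)\qquad\text{or}\qquad(u,v)\in(a_j,a_{j+1})\times(b_j,b_{j+1}).
\]
In particular, equivalence is a bisimulation.
\end{fact}

\subsection{Value iteration}

Let $\opt_k$ be the value from $c_0$ when plays with more than $k$ steps are
given weight $+\infty$. This is what the value iteration algorithm~\cite{ABM04}
computes in $k$ iterations. Clearly $\Val\leq\opt_{k+1}\leq\opt_k$.

\section{Sampling the weight in bounded time}
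\label{sec-sampling}

Fix an integer $N$, and let $\bar u=\lfloor Nu\rfloor/N$ denote the date $u$
rounded down to a multiple of $1/N$.

\begin{definition}[Sampled weight]
The \textbf{sampled weight} of a run $\rho$ with $k$ steps is
\[
\weight_N(\rho)=\sum_{i=1}^k
\bigl(w(\ell_{i-1})(\bar\tau_i-\bar\tau_{i-1})+w(t_i)\bigr),
\]
and it is $+\infty$ for infinite plays. The \textbf{sampled value} $\Val_N$ is
defined like $\Val$, with $\weight_N$ in place of $\weight$.
\end{definition}

The players may still choose arbitrary real delays. The two weights of a single
run can therefore be far apart, since the run may visit a cheap location just at
the sampling dates. Nevertheless, the two values are close.

\begin{theorem}[Sampling error]
\label{thm-sampling}
Let $\Gcal$ be a \wtg\ with time bound $\Tmax$, let $N>256$, and let
\[
E=\frac{136\,d\,\Tmax\omega}{\sqrt N}.
\]
If $\Min$ can guarantee sampled weight at most $V\in\mathbb R$, then she can
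guarantee weight at most $V+E$, and any bound on the number of steps is
preserved. The same holds with the two weights exchanged. Hence
$\Val_N-E\leq\Val\leq\Val_N+E$, including when the values are infinite.
\end{theorem}

To prove this, we build two runs $\rho$ and $\rho'$ from $c_0$, one step at a
time. At each step either run may be chosen as the \textbf{leader}, and it is
extended by an arbitrary valid step. The other run, the \textbf{follower}, must
answer with the same transition and a valid delay.

\begin{lemma}[Following the leader]
\label{lem-follow}
Under the assumptions of Theorem~\ref{thm-sampling}, there is a rule for the
follower which ensures $\weight(\rho)\leq\weight_N(\rho')+E$ after every step.
There is another which ensures $\weight_N(\rho')\leq\weight(\rho)+E$ after every
step.
\end{lemma}

\begin{proof}[Proof idea]
Let $\lambda=1/\sqrt N$. In step $i$, the follower aims to put $\rho'$ ahead of
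$\rho$ by $\theta_i=\lambda w(\ell_{i-1})/\omega$ time units. Thus $\rho'$ moves
ahead in expensive locations, and $\rho$ catches up in cheap ones. If the aim
were always met and there were no rounding, then, with $\theta_0=0$, the weight
of $\rho$ would exceed that of $\rho'$ by
\[
\frac\omega\lambda\sum_i\theta_i(\theta_{i-1}-\theta_i)
\leq\frac\omega{2\lambda}\sum_i(\theta_{i-1}^2-\theta_i^2)\leq0 .
\]
Rounding adds at most $\Tmax\omega\lambda$. The aim can be missed in two ways.
It may lie in the follower's past, in which case the follower hardly waits and
the error has the favourable sign. Or some clock may be close to a positive
integer, which happens only in $2d\Tmax$ time windows of length $O(\lambda)$.
Appendix~\ref{app-follow} gives the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sampling}]
Let $\sigma$ guarantee sampled weight at most $V$. While playing $\rho$ against
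$\Max$, $\Min$ privately maintains $\rho'$, using the first rule of
Lemma~\ref{lem-follow}. In her own locations, $\rho'$ leads with the step chosen
by $\sigma$. In those of $\Max$, $\rho$ leads with the step he has made. Then
$\rho'$ follows $\sigma$, the two runs reach the goal at the same step, and
$\weight(\rho)\leq V+E$. For the converse, $\Min$ plays $\rho'$, maintains
$\rho$ privately, and uses the second rule.
\end{proof}

\section{Complexity of the Approximation problem}
\label{sec-complexity}

\subsection{A finite game for the sampled value}

Add a clock $z$ that starts at $0$ and is never reset, so that it holds the
date. Say that two valuations $\nu,\nu'$ of these $d+1$ clocks lie in the same
\textbf{$1/N$-region} if $N\nu$ and $N\nu'$ are equivalent.

The min-cost reachability game $\Mcal_N$ has as vertices the reachable pairs of
a location and a $1/N$-region. Owners and goals are inherited from $\Gcal$. A
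step from $(\ell,\nu)$ to $(\ell',\nu')$ by a transition $t$ gives an edge
between the corresponding vertices, of weight
\[
N w(t)+w(\ell)\bigl(\lfloor N\nu'(z)\rfloor-\lfloor N\nu(z)\rfloor\bigr).
\]
This integer depends only on $t$ and the two vertices, and it is $N$ times the
sampled weight of the step.

\begin{lemma}
\label{lem-finite}
Let $\Gcal$ have time bound $\Tmax$, and let
$B=\Tmax+\lceil\max_x\nu_0(x)\rceil$. The game $\Mcal_N$ has at most
$|L|\bigl((NB+1)(d+2)\bigr)^{d+1}$ vertices, and its weights are at most
$N(W+\Tmax\omega)$ in absolute value. Its value at the initial vertex is
$N\cdot\Val_N$.
\end{lemma}

\begin{proof}
No clock exceeds $B$. A $1/N$-region is determined by giving, for each clock
$x$, the integer part of $N\nu(x)$ and the rank of its fractional part in
$\{0,\dots,d+1\}$, with rank $0$ reserved for integers. This gives the bound on
the vertices, and the bound on the weights is immediate.

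By Fact~\ref{fact-regions}, applied after scaling time by $N$, every edge
leaving a vertex can be realised from every configuration in that vertex.
Conversely, every step realises an edge. So strategies can be translated in both
directions, preserving the number of steps and, up to the factor $N$, the
sampled weight.
\end{proof}

\subsection{The algorithm}

The time bound need not be part of the input, by a standard pumping argument.

\begin{lemma}
\label{lem-bound}
Let $c$ be the largest constant in a guard of $\Gcal$. If $\Gcal$ is
time-bounded, then $R=|L|\bigl((c+2)(d+1)\bigr)^d$ is a time bound.
\end{lemma}

\begin{proof}
We use here the classical regions of~\cite{AD94}, which do not distinguish clock
values above $c$. There are at most $R$ pairs of a location and such a region.
Add a clock $y$ that is reset whenever it reaches $1$, so that its resets count
time units. Suppose that a run lasts more than $R$ time units, and observe it at
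dates $0,1,\dots,R$, possibly in the middle of a delay. At two of these dates it
has the same location and region, and $y=0$ at both. Since region equivalence is
a bisimulation, the part between these dates can be imitated any number of
times, and then followed by an imitation of the rest of the run. Each repetition
takes at least one time unit, so $\Gcal$ is not time-bounded.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Approximation algorithm}
\begin{description}
\item[Input:] A time-bounded \wtg\ $\Gcal$ with initial configuration $c_0$, and
a precision $\epsilon>0$.
\item[Step 1:] Replace $\epsilon$ by $\min(\epsilon,1)$. Set $\Tmax=R$ and
$N=\lceil(136\,d\,\Tmax\omega/\epsilon)^2\rceil$.
\item[Step 2:] Build $\Mcal_N$.
\item[Step 3:] Compute the value of its initial vertex, and \textbf{return} this
value divided by $N$.
\end{description}
\end{minipage}}
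\end{center}

\begin{theorem}
\label{thm-main}
The Approximation problem for time-bounded \wtgs\ can be solved in exponential
time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem-bound} and~\ref{lem-finite}, the algorithm returns $\Val_N$.
Since $N>256$ and $E\leq\epsilon$, this is a correct answer by
Theorem~\ref{thm-sampling}. The numbers $\Tmax$, $N$ and $B$ have polynomially
many bits. So the size and the weights of $\Mcal_N$ are at most exponential in
the size of the input. The usual region construction builds $\Mcal_N$ in
exponential time, and Theorem~\ref{thm-mcr} solves it in exponential time.
\end{proof}

\begin{remark}
The problem is also \textsc{ExpTime}-hard, by a known reduction from countdown
games~\cite{JLS07,JT07}. In each round of a countdown game, the first player
picks a positive integer $\delta$ labelling an edge out of the current vertex,
and the second picks such an edge. The first player wins if the chosen numbers
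add up to exactly a given binary target $c$. Deciding the winner is
\textsc{ExpTime}-complete~\cite{JLS07}.

Take a clock $x$ that is reset by every transition and a clock $y$ that is never
reset. $\Min$ picks $\delta$ with the guard $x=\delta\wedge y\leq c$, and $\Max$
picks an edge with the guard $x=0$. Without delay, $\Min$ may also move to the
goal if $y=c$, or give up by moving to a sink that loops without delay. With all
weights zero, this \wtg\ has time bound $c$. Its value is $0$ if the first
player wins, and $+\infty$ otherwise.
\end{remark}

\section{Convergence speed of value iteration}
\label{sec-via}

Our algorithm does not run value iteration on $\Gcal$. However,
Theorem~\ref{thm-sampling} preserves the length of plays, so it also tells us
how fast that method converges.

\begin{theorem}
\label{thm-rate}
Let $\Gcal$ be a \wtg\ with time bound $\Tmax$ and finite value from $c_0$, and
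let $0<\epsilon\leq1$. Put
\[
m=|L|\bigl(3(d+2)\bigr)^{d+1},\qquad
N=\lceil(272\,d\,\Tmax\omega/\epsilon)^2\rceil,\qquad
K=8(W+1)\,m^2\,\Tmax N .
\]
Then $\Val\leq\opt_K\leq\Val+\epsilon$.
\end{theorem}

\begin{proof}[Proof idea]
We use a switching strategy in $\Mcal_N$, as in~\cite{BGHM17}. $\Min$ first
follows a positional strategy that closes only negative cycles, and eventually
heads straight for the goal. Simple paths of $\Mcal_N$ have length $O(N)$, while
simple cycles have length at most $m$. So $O(N)$ steps suffice for optimal play,
and Theorem~\ref{thm-sampling} carries this back to $\Gcal$.
Appendix~\ref{app-rate} gives the full proof.
\end{proof}

The number $K$ does not depend on $c_0$. Convergence is therefore uniform over
all initial configurations that have finite value and time bound $\Tmax$.

\section*{Conclusion}

The value of a time-bounded turn-based \wtg\ can be approximated in exponential
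time, by solving one finite game in which location weights are charged at
regular dates. We do not know whether the error $O(1/\sqrt N)$ is tight. Our
estimate grows with the time bound, so it does not settle the question,
highlighted in~\cite{VO26}, of approximating games with non-negative weights and
no time bound.

\appendix

\section{Proof of Lemma~\ref{lem-follow}}
\label{app-follow}

It suffices to give the first rule: the second is the first one applied to the
weights $-w$. Let $\tau_i$ and $\tau'_i$ be the dates of $\rho$ and $\rho'$, and
put
\[
\lambda=1/\sqrt N<1/16,\qquad
\theta_i=\lambda\,w(\ell_{i-1})/\omega\in[-\lambda,\lambda].
\]

\paragraph*{The rule.}
We maintain the following invariant: the two runs take the same transitions,
their valuations are equivalent, and $|\tau'_i-\tau_i|\leq\lambda$ for all $i$.

Consider step $i$. Let $(a_j)$ be the breakpoints of the leader and $(b_j)$
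those of the follower. Each clock was last reset at the same step in both runs,
or has been reset in neither. So Fact~\ref{fact-regions} and the invariant give
$|a_j-b_j|\leq\lambda$ for all $j\geq0$.

Let the leader fire at date $u\geq a_0$. Call the step \textbf{critical} if
$|u-a_j|\leq2\lambda$ for some $j\geq1$. The follower's \textbf{aim} is the date
$v$ that would make $\tau'_i-\tau_i=\theta_i$. That is, $v=u+\theta_i$ if the
follower is $\rho'$, and $v=u-\theta_i$ if it is $\rho$. The follower uses the
first of these cases that applies.
\begin{enumerate}
\item[(a)] If the step is critical or $u=a_0$, fire at $\varphi(u)$, where
$\varphi$ maps each $[a_j,a_{j+1}]$ affinely and increasingly onto
$[b_j,b_{j+1}]$.
\item[(b)] If $v>b_0$, fire at $v$.
\item[(c)] Otherwise fire at $b_0+\gamma$, where $0<\gamma\leq2^{-i}\lambda$ is
so small that $b_0+\gamma<\min(b_1,u+\lambda)$ and
$\overline{b_0+\gamma}=\bar b_0$.
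\end{enumerate}

We check that the follower's date is within $\lambda$ of $u$ and matches $u$ as
in Fact~\ref{fact-regions}. The step is then valid and the invariant is kept.
This is clear in case (a). In the other cases $u\in(a_j,a_{j+1})$ for some
$j\geq0$. Since the step is not critical,
\[
v\leq u+\lambda<a_{j+1}-\lambda\leq b_{j+1},
\qquad\text{and, if $j\geq1$,}\qquad
v\geq u-\lambda>a_j+\lambda\geq b_j .
\]
So in case (b) we have $v\in(b_j,b_{j+1})$. In case (c) we must have $j=0$, and
\[
u-\lambda\leq v\leq b_0\leq a_0+\lambda<u+\lambda .
\]
Thus a suitable $\gamma$ exists, and $b_0+\gamma$ lies in $(b_0,b_1)$ and within
$\lambda$ of $u$.

\paragraph*{A telescoping sum.}
Suppose that $k$ steps have been made. Define
\[
\delta_i=\tau_i-\tau_{i-1}\geq0,\qquad
\delta'_i=\bar\tau'_i-\bar\tau'_{i-1}\geq0,\qquad
D_i=\bar\tau'_i-\tau_i .
\]
Then $D_0=0$ and $\delta_i-\delta'_i=D_{i-1}-D_i$. Rounding lowers a date by
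less than $1/N=\lambda^2$, so $D_i\in[-\lambda-\lambda^2,\lambda]$. In
particular, for all $i,j$,
\begin{equation}
\label{eq-small}
|\theta_i-D_i|\leq3\lambda\qquad\text{and}\qquad|D_i-D_j|\leq3\lambda .
\end{equation}
Put $e_i=(\theta_i-D_i)(\delta_i-\delta'_i)$. The transition weights of the two
runs cancel, so
\begin{equation}
\label{eq-sum}
\frac\lambda\omega\bigl(\weight(\rho)-\weight_N(\rho')\bigr)
=\sum_{i=1}^k\theta_i(\delta_i-\delta'_i)
=\sum_{i=1}^ke_i+\sum_{i=1}^kD_i(D_{i-1}-D_i)
\leq\sum_{i=1}^ke_i .
\end{equation}
The inequality holds because $D_i(D_{i-1}-D_i)\leq\frac12(D_{i-1}^2-D_i^2)$, and
these terms sum to $-\frac12D_k^2$.

\paragraph*{Non-critical steps.}
\begin{itemize}
\item In case (a) we have $u=a_0$, so neither run waits and $e_i=0$.
\item In case (b) we have $\theta_i-D_i=\tau'_i-\bar\tau'_i\in[0,\lambda^2]$, so
$e_i\leq\lambda^2\delta_i$.
\item In case (c) with follower $\rho'$, we have $\delta'_i=0$ and
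$\tau'_i\geq v=\tau_i+\theta_i$. Hence
$\theta_i-D_i\leq\tau'_i-\bar\tau'_i\leq\lambda^2$, and again
$e_i\leq\lambda^2\delta_i$.
\item In case (c) with follower $\rho$, we have $\delta_i\leq2^{-i}\lambda$ and
$\tau_i\geq v=\tau'_i-\theta_i$. Hence $0\leq\theta_i-D_i\leq3\lambda$, and
$e_i\leq3\lambda\delta_i\leq3\cdot2^{-i}\lambda^2$.
\end{itemize}
Since $\sum_i\delta_i\leq\Tmax$, the non-critical steps contribute at most
$(\Tmax+3)\lambda^2$ to $\sum_ie_i$.

\paragraph*{Critical steps.}
When the leader fires in a critical step $i$, some clock $x$ is within
$2\lambda$ of a positive integer, just before the resets. By the invariant, the
values of $x$ in the two runs differ by at most $2\lambda$. So in $\rho$ it is
within $4\lambda$ of a positive integer. Label the step with such a clock $x$
and with one of the intervals
$[0,\frac12],[\frac12,1],\dots,[\Tmax-\frac12,\Tmax]$ that contains $\tau_i$.
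There are $2d\Tmax$ labels.

Fix a label that occurs, with clock $x$, and let $p\leq q$ be the first and last
steps that carry it. Then $\tau_q-\tau_p\leq\frac12$. The clock $x$ is not reset
in steps $p,\dots,q-1$, since otherwise its value in $\rho$ at step $q$ would be
at most $\frac12<1-4\lambda$. Therefore $\tau_q-\tau_p$ is within $8\lambda$ of
an integer. As $8\lambda<\frac12$, that integer is $0$, so
$\tau_q-\tau_p\leq8\lambda$. By~\eqref{eq-small}, it follows that
$\bar\tau'_q-\bar\tau'_p\leq11\lambda$, and
\[
\sum_{i=p}^q|\delta_i-\delta'_i|
\leq|D_{p-1}-D_p|+(\tau_q-\tau_p)+(\bar\tau'_q-\bar\tau'_p)\leq22\lambda .
\]
By~\eqref{eq-small} again, the steps with this label contribute at most
$66\lambda^2$ to $\sum_ie_i$.

Altogether,
$\sum_ie_i\leq(\Tmax+3+132\,d\Tmax)\lambda^2\leq136\,d\Tmax\lambda^2$. Now
\eqref{eq-sum} gives
$\weight(\rho)-\weight_N(\rho')\leq136\,d\Tmax\omega\lambda=E$.\qed

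\section{Proof of Theorem~\ref{thm-rate}}
\label{app-rate}

Here $E\leq\epsilon/2$, and $V=\Val_N$ is finite by Theorem~\ref{thm-sampling}.
We divide the weights of $\Mcal_N$ by $N$, so that its value is $V$. It suffices
to show that $\Min$ can guarantee weight at most $V$ in $\Mcal_N$ within $K$
steps. Indeed, the translation in Lemma~\ref{lem-finite} and
Theorem~\ref{thm-sampling} then give $\opt_K\leq V+E\leq\Val+2E$.

\paragraph*{Simple paths and cycles.}
Call $\lfloor N\nu(z)\rfloor$ the \textbf{layer} of a vertex. There are at most
$N\Tmax+1$ layers, and the layer never decreases along a path. Less than $1/N$
time units pass within a layer. Meanwhile, each $\lfloor N\nu(x)\rfloor$ keeps
its initial value, increases by one, or becomes $0$. Counting ranks as in
Lemma~\ref{lem-finite}, at most $m$ vertices can be reached from a given vertex
without leaving its layer. So a simple cycle has at most $m$ edges, and a simple
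path has fewer than $P=(N\Tmax+1)m$ edges.

Along any path, the location weights contribute at most $\Tmax\omega$ in
absolute value. Along a cycle they contribute nothing, so the weight of a cycle
is an integer.

\paragraph*{A positional strategy.}
All weights are multiples of $1/N$, so some strategy of $\Min$ guarantees weight
at most $V$. By K\H{o}nig's lemma its plays have bounded length. They avoid the
vertices from which $\Min$ cannot force the goal, and we delete these vertices.
This removes no edge of $\Max$ from a remaining vertex.

Temporarily add an edge of weight $-V-1/N$ from each goal to the initial vertex.
By repeating her strategy, $\Min$ keeps the long-run average weight below a
negative constant. Theorem~\ref{thm-mp} gives a positional strategy $f$ under
which all reachable cycles are negative. Hence, in the game without the added
edges:
\begin{enumerate}
\item[(i)] every path from the initial vertex to a goal that follows $f$ has
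weight at most $V$;
\item[(ii)] every cycle reachable under $f$ has weight at most $-1$.
\end{enumerate}

\paragraph*{Switching.}
Let $\Min$ follow $f$ for $k\geq P$ steps. If she has not reached a goal by
then, she forces one without repeating a vertex, which takes fewer than $P$
further steps.

A play that ends in the first phase has weight at most $V$, by (i). In any other
play, the first phase decomposes into a simple path and at least $(k-P)/m$
simple cycles. By (ii), the whole play has weight at most
\begin{equation}
\label{eq-switch}
2PW+\Tmax\omega-(k-P)/m .
\end{equation}
Some path from the initial vertex that follows $f$ reaches a goal, since
otherwise letting $k\to\infty$ in~\eqref{eq-switch} would give $V=-\infty$. A
shortest such path is simple, so (i) yields $V\geq-PW-\Tmax\omega$.

Take $k=P+m(3PW+2\Tmax\omega)$. Then \eqref{eq-switch} is at most $V$, so the
strategy guarantees weight at most $V$. Since $\Tmax\omega\leq P\leq2N\Tmax m$,
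its plays have at most $k+P\leq4(W+1)mP\leq K$ steps.\qed

\end{document}
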